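\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\GG{\mathbb{G}}
\def\RR{\mathbb{R}}
\def\DD{\mathbb{D}}
\def\G{\mathcal{G}}
\def\J{\mathcal{J}}
\def\M{\mathcal{M}}
\def\dd{\,{\rm d}}
\def\eps{\varepsilon}
\def\Cov{{\rm Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Weak Convergence of Stationary Empirical Processes beyond Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Radulovi\'c and Wegkamp showed that weak convergence of the empirical distribution function carries over to index classes of uniformly bounded variation. We extend their theorem to classes of infinite variation and find where the extension stops. For stationary sequences with summable $\alpha$-mixing coefficients, the empirical process indexed by a ball of functions of bounded $\Phi$-variation converges whenever $\int_0^1\Phi(x)^{-1/2}\dd x<\infty$. This includes $p$-variation for every $p<2$, and the integral condition is necessary even for independent data. Under any non-summable mixing rate, the extension fails for every bounded class whose total variation is unbounded. A block bootstrap version is also proved.\\

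\noindent{\bf Running title}: Empirical processes beyond bounded variation\newline
\noindent{\bf MSC2020 Subject classification}: Primary 60F17; secondary 60G10, 62G09.
\end{abstract}
\newpage

\section{Introduction}

Let $\{X_i\}$ be a strictly stationary sequence of real random variables with law $P$ and distribution function $F$, and let
\[
\GG_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\left\{1\{X_i\le t\}-F(t)\right\},\quad t\in\RR.
\]
We ask for which classes $\G$ of functions on the line a limit theorem for $\GG_n$ entails one for
\begin{equation}\label{proc}
\int g\dd\GG_n=\frac1{\sqrt n}\sum_{i=1}^n\left\{g(X_i)-\EE g(X_i)\right\},\quad g\in\G.
\end{equation}
Our conventions on weak convergence and outer expectations are those of Van der Vaart and Wellner (1996), cited below as VW.\\

Radulovi\'c and Wegkamp (2017, Theorem 1) proved that any bounded class of right-continuous functions with uniformly bounded variation will do, whatever the dependence. Together with Rio (2017, Theorem 7.2), this gives convergence of (\ref{proc}) for such classes when the $\alpha$-mixing coefficients satisfy $\alpha_k=O(k^{-r})$ for some $r>1$. Beutner and Z\"ahle (2023) carried the method over to functions of locally bounded variation. Neither result admits a function of infinite variation on a compact interval. Yet for independent data much rougher classes are available: Dudley (1992) showed that balls of functions of bounded $p$-variation are Donsker classes for all $p<2$.

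Under $\beta$-mixing, large classes can be handled by coupling with independent blocks; see Doukhan, Massart and Rio (1995) and Rio (1998). Under $\alpha$-mixing the known results trade the size of the class against the mixing rate. The theorems of Andrews and Pollard (1994) and Ben Hariz (2005) for polynomial rates impose integral conditions on the bracketing numbers themselves, and these numbers are exponentially large for variation balls. Scholze and Steland (2024) give sequential and nonstationary extensions. The recent theorem of Dedecker, Kroll, Merlev\`ede and Wendler (2026) comes within logarithmic factors of the entropy condition for independent data, but it requires geometric mixing. Rio (2017, Theorem 8.1) needs only $\sum_k\alpha_k<\infty$, but treats balls of generalized Lipschitz spaces, whose members are continuous.\\

We extend the theorem of Radulovi\'c and Wegkamp to classes of infinite variation, and show that the condition of the extended theorem is met as soon as $\sum_k\alpha_k<\infty$. We obtain Dudley's classes, and indeed every $\Phi$-variation ball that is a Donsker class for independent uniform variables, with no logarithmic loss. We then prove that nothing of the kind survives under a non-summable rate. There, uniformly bounded variation is necessary as well as sufficient.

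The main step is an inequality. When $\sum_k\alpha_k<\infty$, the increments of $\GG_n$ over $N$ disjoint intervals have absolute sum of order at most $\sqrt N$, even if the intervals are chosen after seeing the data. Its proof uses neither coupling nor exponential bounds. We establish an inequality of Hoffmann-J{\o}rgensen type for $\alpha$-mixing sequences, and use it to bound the best constant by an absolute constant plus half of itself.\\

The results are stated in Section 2, and their bootstrap counterparts in Section 3. Section 4 gives the proofs. Two classical estimates are proved in the appendix.

\section{Main results}

Intervals may be open, closed, half-open, unbounded or single points. Let $\M$ be the space of finite signed measures on $\RR$. We identify $z\in\M$ with the function $z(t)=z((-\infty,t])$, so that $\M$ consists of the right-continuous functions of bounded variation that vanish at $-\infty$. For an interval $I$ and an integer $N\ge1$, set
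\[
V_N(z;I)=\sup\sum_{k=1}^N|z(I_k)|,\qquad V_N(z)=V_N(z;\RR),
\]
where $I_1,\ldots,I_N$ range over disjoint, possibly empty, subintervals of $I$. This is the modulus of variation of Chanturiya (1974). It is a seminorm in $z$, it increases with $N$, and it satisfies $V_{2N}\le2V_N$ and $V_N(z;I)\le|z|(I)$. The supremum is unchanged if only sets $I\cap(s,t]$ with rational $s,t$ are used, so it causes no measurability problems.

For a class $\G$, let $N_\G(\eps)$ be the least $N$ with the following property: for each $g\in\G$, the line can be partitioned into at most $N$ intervals on each of which $g$ oscillates by at most $\eps$. The partition may depend on $g$.

Our principal examples are as follows. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\Phi(0)=0$. For $0<T<\infty$, put
\[
v_\Phi(g)=\sup_{x_0<\cdots<x_k}\sum_{i=1}^k\Phi(|g(x_i)-g(x_{i-1})|),\qquad
BV_{\Phi,T}=\{g:\ v_\Phi(g)\le T,\ \|g\|_\infty\le T\}.
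\]
When $\Phi(x)=x$ we write $\|g\|_{TV}$ and $BV_T$. No one-sided continuity is required.

Now let $\ZZ_n$ be any stochastic processes with sample paths in $\M$, and write
\[
\bar\ZZ_n(g)=\int g\dd\ZZ_n,\qquad \kappa(N)=\sup_n\EE V_N(\ZZ_n).
\]

\begin{theorem}\label{transfer}
Suppose that $\ZZ_n$ converges weakly in $\ell^\infty(\RR)$ to a tight process $\ZZ$. Let $\G$ be a uniformly bounded class that satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $\G\subseteq BV_T$ for some $T$;
\item[(b)] $N_\G(\eps)<\infty$ for all $\eps>0$, and $\int_0^1\kappa(N_\G(\eps))\dd\eps<\infty$.
\end{itemize}
Then $\bar\ZZ_n$ converges weakly in $\ell^\infty(\G)$ to a tight process $\bar\ZZ$, which is Gaussian if $\ZZ$ is. If the paths of $\ZZ$ are uniformly continuous for $|F_0(s)-F_0(t)|$, where $F_0$ is a distribution function, then almost all paths of $\bar\ZZ$ are uniformly $L_1(F_0)$-continuous.
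\end{theorem}

\paragraph{Remark.}
Case (a) is the theorem of Radulovi\'c and Wegkamp without the assumptions of right-continuity and Gaussianity, and it rests on their continuous mapping idea. Case (b) adds an approximation by step functions that goes back to Young (1936). Its reach depends on the growth of $\kappa$. The trivial bound $V_N(z)\le2N\|z\|_\infty$ covers no $p$-variation ball with $p>1$. The next theorem replaces $N$ by $\sqrt N$.\\

We index the stationary sequence by all integers. Set $\alpha_0=1$ and, for $k\ge1$,
\[
\alpha_k=\sup\left\{|\PP(A\cap B)-\PP(A)\PP(B)|:\ A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge k)\right\}.
\]
To allow unbounded index functions we include a Borel weight $w:\RR\to\RR$. Let $Q_w(u)=\inf\{t\ge0:\PP(|w(X_0)|>t)\le u\}$ and
\[
\|w\|_{2,\alpha}^2=\sum_{k\ge0}\int_0^{\alpha_k}Q_w^2(u)\dd u.
\]
Finiteness of $\|w\|_{2,\alpha}$ is the condition of Doukhan, Massart and Rio (1994) for the central limit theorem for the single function $w$. For $w=1$ it reads $\sum_k\alpha_k<\infty$. We write $wP$ for the measure with density $w$ with respect to $P$.

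\begin{theorem}\label{ineq}
Let $\|w\|_{2,\alpha}<\infty$, let $c_1,\ldots,c_n$ be real numbers, and put
$S=\sum_{i=1}^nc_i\{w(X_i)\delta_{X_i}-wP\}$.
There is an absolute constant $C$ such that, for all $N\ge1$ and $x>0$,
\[
\PP\{V_N(S)>x\}\le\frac{CN\|w\|_{2,\alpha}^2}{x^2}\sum_{i=1}^nc_i^2,\qquad
\EE V_N(S)\le C\|w\|_{2,\alpha}\Big(N\sum_{i=1}^nc_i^2\Big)^{1/2}.
\]
\end{theorem}

The order $\sqrt N$ is attained by independent uniform variables and $N\le n$ intervals of equal length. The theorem plays the part that jump inequalities play for martingales, as in Pisier and Xu (1988). For instance, the $k$th largest increment of $z$ along a partition is at most $V_k(z)/k$, so the $q$-variation norm of $z$ is at most $\sum_{j\ge0}2^{j/q-j}V_{2^j}(z)$. Hence, if $\sum_k\alpha_k<\infty$, the $q$-variation norm of $\GG_n$ is bounded in mean for every $q>2$.

Theorems \ref{transfer} and \ref{ineq} lead to our central limit theorem.

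\begin{theorem}\label{clt}
Let $\|w\|_{2,\alpha}<\infty$ and let $\G$ be a uniformly bounded class with
\begin{equation}\label{root}
\int_0^1\sqrt{N_\G(\eps)}\dd\eps<\infty.
\end{equation}
Then $\{\int wg\dd\GG_n,\ g\in\G\}$ converges weakly in $\ell^\infty(\G)$ to a tight centered Gaussian process with uniformly $L_1(F)$-continuous paths and covariance
$\sum_{k=-\infty}^\infty\Cov((wg)(X_0),(wg')(X_k))$.
\end{theorem}

\begin{corollary}\label{phi}
If $\sum_k\alpha_k<\infty$ and
\begin{equation}\label{test}
\int_0^1\frac{{\rm d}x}{\sqrt{\Phi(x)}}<\infty,
\end{equation}
then the conclusion of Theorem \ref{clt} holds for $w=1$ and $\G=BV_{\Phi,T}$, for every $T$ and every marginal distribution $F$.
\end{corollary}
\begin{proof}
For $g\in BV_{\Phi,T}$, let $v(t)$ be the $\Phi$-variation of $g$ on $(-\infty,t]$. Then $0\le v\le T$, and $\Phi(|g(t)-g(s)|)\le v(t)-v(s)$ for $s<t$. The level sets of $\lfloor v/\Phi(\eps)\rfloor$ are therefore intervals on which $g$ oscillates by at most $\eps$. Thus $N_\G(\eps)\le1+T/\Phi(\eps)$, and (\ref{root}) holds.
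\end{proof}

Condition (\ref{test}) holds for $\Phi(x)=x^p$ exactly when $p<2$. If $\Phi(x)=x^2\log^\gamma(1/x)$ near zero, it holds exactly when $\gamma>2$. Corollary 2 of Radulovi\'c and Wegkamp (2017) concerns the case $p=1$, under $\alpha_k=O(k^{-r})$ with $r>1$.

Neither hypothesis of Corollary \ref{phi} can be weakened, even if the convergence of $\GG_n$ is granted in advance. Let $a_1\ge a_2\ge\cdots$ be positive numbers. We call $\G$ {\em admissible for $\{a_k\}$} if (\ref{proc}) converges weakly to a tight limit in $\ell^\infty(\G)$ for every stationary sequence such that
\begin{itemize}
\item[-] $\alpha_k\le a_k$ for all $k\ge1$, and
\item[-] $\GG_n$ converges weakly to a tight Gaussian process whose paths are uniformly continuous for $|F(s)-F(t)|$.
\end{itemize}

\begin{theorem}\label{sharp}
The following dichotomy holds.
\begin{enumerate}
\item If $\sum_ka_k=\infty$, a uniformly bounded class $\G$ of Borel functions is admissible if and only if $\sup_{g\in\G}\|g\|_{TV}<\infty$.
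\item If $\sum_ka_k<\infty$, the class $BV_{\Phi,T}$ is admissible if and only if (\ref{test}) holds.
\end{enumerate}
\end{theorem}

With $a_k=1$, part 1 shows that some condition such as (b) is unavoidable once we leave $BV_T$. It applies even when $\G$ consists of one function of infinite variation. Part 2 settles the question for all $\Phi$-variation balls; we do not characterize arbitrary admissible classes in the summable case.

\section{Bootstrap}

The covariance in Theorem \ref{clt} involves all lags, so in practice the limit law has to be estimated. Suppose that the bootstrap sample consists of $m_n$ observations whose indices are drawn from $\{1,\ldots,n\}$, by any mechanism independent of the data. If $X_i$ is drawn $W_{n,i}$ times, the bootstrap empirical process is
\[
\GG_n^*=\sum_{i=1}^nc_{n,i}\,\delta_{X_i}=\sum_{i=1}^nc_{n,i}(\delta_{X_i}-P),\qquad
c_{n,i}=\frac{W_{n,i}-m_n/n}{\sqrt{m_n}}.
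\]
The second equality holds because $\sum_ic_{n,i}=0$. Let $\EE^*$ denote expectation over the indices only. We say that a bootstrap process $Y_n^*$ converges weakly in probability to $Y$ if
\[
d_{BL}(Y_n^*,Y)=\sup_h|\EE^*h(Y_n^*)-\EE h(Y)|\to0
\]
in outer probability, where $h$ ranges over the $1$-Lipschitz functionals bounded by $1$. Since Theorem \ref{ineq} allows arbitrary coefficients, it applies directly to $\GG_n^*$.

\begin{theorem}\label{boot}
Let $\sum_k\alpha_k<\infty$ and $\sup_n\sum_i\EE c_{n,i}^2<\infty$, and let $\G$ be a uniformly bounded class satisfying (\ref{root}). If $\GG_n^*$ converges weakly in probability in $\ell^\infty(\RR)$ to the limit of $\GG_n$, then $\{\int g\dd\GG_n^*,\ g\in\G\}$ converges weakly in probability in $\ell^\infty(\G)$ to the limit of (\ref{proc}).
\end{theorem}

The circular block bootstrap of Politis and Romano (1992) draws $\lfloor n/b_n\rfloor$ blocks of $b_n$ consecutive indices modulo $n$, with independent uniform starting points. For this scheme the hypotheses can be verified.

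\begin{corollary}\label{block}
Let $\sum_k\alpha_k<\infty$, $b_n\to\infty$ and $b_n/n\to0$. Then the conclusion of Theorem \ref{boot} holds for the circular block bootstrap and every uniformly bounded class satisfying (\ref{root}). In particular, it holds for $BV_{\Phi,T}$ under (\ref{test}).
\end{corollary}

Radulovi\'c (1996) treated the moving block bootstrap of a sample mean under these conditions on $b_n$. For subclasses of $BV_T$, Radulovi\'c and Wegkamp (2017, Corollary 7) obtained almost sure convergence, under stronger assumptions on $\alpha_k$, $b_n$ and $F$. Our statements are in probability only.

\section{Proofs for Theorems \ref{transfer}, \ref{ineq}, \ref{clt}, \ref{sharp} and \ref{boot}}

We use three published facts about mixing sequences.
\begin{itemize}
\item[F1:] (Rio 2017, Theorem 1.1.) If $U$ and $U'$ are square integrable and measurable for $\sigma(X_i,\,i\le0)$ and $\sigma(X_i,\,i\ge k)$ respectively, then $|\Cov(U,U')|\le4\int_0^{\alpha_k}Q_U(u)Q_{U'}(u)\dd u$. Here $Q_U$ is the upper quantile function of $|U|$.
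\item[F2:] (Doukhan, Massart and Rio 1994.) If $\|f\|_{2,\alpha}<\infty$, then $\int f\dd\GG_n$ converges in distribution to $N(0,\sigma^2(f))$, and its variance converges to $\sigma^2(f)=\sum_{k=-\infty}^\infty\Cov(f(X_0),f(X_k))$. By F1, $\sigma^2(f)\le8\|f\|_{2,\alpha}^2$.
\item[F3:] (Bradley 2005, Theorem 5.1.) The $k$th $\alpha$-mixing coefficient of countably many independent sequences, taken jointly, is at most the sum of their $k$th coefficients.
\end{itemize}

We begin with the approximation by step functions.

\begin{lemma}\label{step}
Let $\G$ be bounded by $T$, with $N_\G(\eps)<\infty$ for all $\eps>0$, and put $T_j=2TN_\G(2^{-j})$. For each $g\in\G$ and $j\ge0$ there is $g_j\in BV_{T_j}$ such that $|g_j|\le|g|$ and, for all $z\in\M$,
\[
\Big|\int(g-g_j)\dd z\Big|\le R_j(z):=12\int_0^{2^{-j}}V_{N_\G(\eps)}(z)\dd\eps.
\]
\end{lemma}
\begin{proof}
Take a partition into at most $N_\G(2^{-j})$ intervals $J$ on which $g$ oscillates by at most $2^{-j}$. On $J$, let $g_j$ be the point of $[\inf_Jg,\sup_Jg]$ nearest to zero. Then $|g_j|\le|g|$, $g_j\in BV_{T_j}$ and $\|g-g_j\|_\infty\le2^{-j}$. In particular $g$ is a Borel function.

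The difference $g_i-g_{i-1}$ is bounded by $3\cdot2^{-i}$, and it is constant on each member of a partition into at most $2N_\G(2^{-i})$ intervals. Hence
\[
\Big|\int(g_i-g_{i-1})\dd z\Big|\le6\cdot2^{-i}\,V_{N_\G(2^{-i})}(z)\le12\int_{2^{-i-1}}^{2^{-i}}V_{N_\G(\eps)}(z)\dd\eps.
\]
Sum over $i>j$.
\end{proof}

\subsection*{Proof of Theorem \ref{transfer}.}

Let $\DD$ be the closure of $\M$ in $\ell^\infty(\RR)$. By the portmanteau theorem, $\ZZ\in\DD$ almost surely. By Lemma A in the appendix, $\int f\dd z$ extends by continuity to a pairing $\langle z,f\rangle$ that is linear in $z$ and satisfies
\[
|\langle z,f\rangle|\le2T\|z\|_\infty,\qquad z\in\DD,\ f\in BV_T.
\]
In case (b), take $g_j$, $T_j$ and $R_j$ from Lemma \ref{step}. In case (a), take $g_j=g$, $T_j=T$ and $R_j=0$. In both cases $\Lambda_jz=\{\langle z,g_j\rangle,\ g\in\G\}$ defines a bounded linear map from $\DD$ to $\ell^\infty(\G)$, and
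\[
\|\bar\ZZ_n-\Lambda_j\ZZ_n\|_\infty\le R_j(\ZZ_n),\qquad r_j:=\sup_n\EE R_j(\ZZ_n)\downarrow0.
\]
For $i>j$, the portmanteau theorem gives $\EE\|\Lambda_i\ZZ-\Lambda_j\ZZ\|_\infty\le2r_j$. The tight random elements $\Lambda_j\ZZ$ therefore converge in mean to a tight $\bar\ZZ$, with $\EE\|\bar\ZZ-\Lambda_j\ZZ\|_\infty\le2r_j$.

Bounded Lipschitz functionals extend from $\DD$ to $\ell^\infty(\RR)$ with the same constants. So the bounded Lipschitz distance satisfies
\begin{equation}\label{bl}
d_{BL}(\bar\ZZ_n,\bar\ZZ)\le\EE R_j(\ZZ_n)+(1+\|\Lambda_j\|)\,d_{BL}(\ZZ_n,\ZZ)+2r_j.
\end{equation}
Letting $n\to\infty$ and then $j\to\infty$ proves weak convergence (VW, Section 1.12). If $\ZZ$ is Gaussian, then so is each $\Lambda_j\ZZ$ (VW, Lemma 3.9.8), and so is their limit.

It remains to prove continuity of the paths. The class $\mathcal H=\G-\G$ satisfies (a) or (b) along with $\G$, because $N_{\mathcal H}(\eps)\le2N_\G(\eps/2)$ and $\kappa(2N)\le2\kappa(N)$. Let $T_j'$, $R_j'$ and $r_j'$ be the corresponding quantities for $\mathcal H$. Define the continuous functionals
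\begin{align*}
\omega_\delta(y)&=\sup\{|y(g)-y(g')|:\ \|g-g'\|_{L_1(F_0)}\le\delta\},&&y\in\ell^\infty(\G),\\
\psi_{j,\delta}(z)&=\sup\{|\langle z,f\rangle|:\ f\in BV_{T_j'},\ \|f\|_{L_1(F_0)}\le\delta\},&&z\in\DD.
\end{align*}
Since $|h_j|\le|h|$ for $h\in\mathcal H$, we have $\omega_\delta(\bar\ZZ_n)\le\psi_{j,\delta}(\ZZ_n)+R_j'(\ZZ_n)$. In the limit,
\begin{equation}\label{mod}
\EE[\omega_\delta(\bar\ZZ)\wedge1]\le\EE[\psi_{j,\delta}(\ZZ)\wedge1]+r_j'.
\end{equation}
If $z\in\DD$ is uniformly continuous for $|F_0(s)-F_0(t)|$, then $z=\zeta\circ F_0$ for a continuous function $\zeta$ on $[0,1]$ with $\zeta(0)=0$. Given $\eta>0$, choose a polynomial $\pi$ with $\pi(0)=0$ that is within $\eta$ of $\zeta$ on $[0,1]$. The measure $\pi\circ F_0\in\M$ has a density with respect to $F_0$ bounded by $\sup_{[0,1]}|\pi'|$. Therefore
\[
\psi_{j,\delta}(z)\le2T_j'\eta+\delta\sup_{[0,1]}|\pi'|,
\]
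and so $\psi_{j,\delta}(z)\to0$ as $\delta\to0$. Let $\delta\to0$ and then $j\to\infty$ in (\ref{mod}). \ \rule{0.5em}{0.5em}

\subsection*{Proof of Theorem \ref{ineq}.}

For an interval $J$, put $e_J(x)=|w(x)|1_J(x)+\int_J|w|\dd P$. For $k\ge0$, let
\[
\gamma_k(J)=\sup\Cov(U,U'),
\]
where $U$ is $\sigma(X_i,\,i\le0)$-measurable with $|U|\le e_J(X_0)$, and $U'$ is $\sigma(X_i,\,i\ge k)$-measurable with $|U'|\le e_J(X_k)$. We first show that one measure controls all these covariances. The averaging over signs in the proof is borrowed from the variance bounds for projection estimators in Rio (2017, Chapter 1).

\begin{lemma}\label{control}
There is a measure $\mu\ge w^2P$ with $\mu(\RR)\le17\|w\|_{2,\alpha}^2$ such that
$\Gamma(J):=\sum_{k\ge0}\gamma_k(J)\le\mu(J)$ for every interval $J$.
\end{lemma}
\begin{proof}
Let $J_1,\ldots,J_d$ be disjoint intervals, and let $U_l,U_l'$ be as in the definition of $\gamma_k(J_l)$. Then $\sum_l\Cov(U_l,U_l')$ is the average of $\Cov(\sum_ls_lU_l,\sum_ls_lU_l')$ over $s\in\{-1,1\}^d$. By disjointness, the two signed sums are bounded in absolute value by $e_\RR(X_0)$ and $e_\RR(X_k)$. So F1 gives
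\[
\sum_l\gamma_k(J_l)\le4\int_0^{\alpha_k}\left(Q_w(u)+\EE|w(X_0)|\right)^2\dd u\le16\int_0^{\alpha_k}Q_w^2(u)\dd u.
\]
The last step uses $a(\EE|w(X_0)|)^2\le\int_0^aQ_w^2$, which holds since $Q_w$ is nonincreasing. Hence $\sum_l\Gamma(J_l)\le16\|w\|_{2,\alpha}^2$.

Let $\Theta(t)$ be the supremum of $\sum_l\Gamma(J_l)$ over finite families of disjoint subintervals of $(-\infty,t]$. Then $\Theta$ is nondecreasing, $0\le\Theta\le16\|w\|_{2,\alpha}^2$, and $\Gamma((s,t])\le\Theta(t)-\Theta(s)$. Let $\mu_0$ be the Lebesgue--Stieltjes measure of the right-continuous version of $\Theta$.

Given any interval $J$, choose intervals $J_m=(s_m,t_m]$ whose endpoints are continuity points of $\Theta$ and for which $1_{J_m}\to1_J$ pointwise. Then $\Gamma(J_m)\le\mu_0(J_m)\to\mu_0(J)$. If $U,U'$ are allowed for $J$, their truncations at $\pm e_{J_m}(X_0)$ and $\pm e_{J_m}(X_k)$ are allowed for $J_m$ and converge to $U,U'$ in $L_2$. Thus $\gamma_k(J)\le\liminf_m\gamma_k(J_m)$, and Fatou's lemma gives $\Gamma(J)\le\mu_0(J)$. Take $\mu=\mu_0+w^2P$.
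\end{proof}

By homogeneity we may assume from now on that $\sum_ic_i^2\le1$. The Cauchy--Schwarz inequality then gives, for every integer $L\ge0$,
\begin{equation}\label{cs}
\sum_{k-i\ge L}|c_ic_k|\,\gamma_{k-i}(J)\le\sum_{r\ge L}\gamma_r(J)\le\mu(J).
\end{equation}
Put $\xi_i=c_i\{w(X_i)\delta_{X_i}-wP\}$, so that $|\xi_i|(J)\le|c_i|e_J(X_i)$. With $S_{u,v}=\sum_{i=u}^v\xi_i$, define
\[
D(J)=\max_{1\le u\le v\le n}|S_{u,v}(J)|,\qquad M_N(J)=\max_{1\le u\le v\le n}V_N(S_{u,v};J).
\]

\begin{lemma}\label{single}
For every interval $J$, we have $\EE D(J)^2\le48\mu(J)$.
\end{lemma}
\begin{proof}
Apply Lemma B in the appendix to $s_k=S_{1,k}(J)$. By (\ref{cs}), $\EE s_n^2\le2\mu(J)$. The increment $s_i^*-s_{i-1}^*$ of the running maximum is a function of $X_1,\ldots,X_i$ bounded by $|c_i|e_J(X_i)$, and $\xi_k(J)$ is centered. Therefore
\[
|\EE(s_i^*-s_{i-1}^*)\xi_k(J)|\le|c_ic_k|\gamma_{k-i}(J),\qquad i<k,
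\]
and $\EE(s_n^*)^2\le12\mu(J)$. The same holds for the sequence $-s_k$. Finally, $D(J)$ is the sum of the two running maxima at time $n$.
\end{proof}

The next lemma is a mixing analogue of the inequality of Hoffmann-J{\o}rgensen (1974). A large sum must be built up partly before some time and partly after it. We record the first part forward in time and the second part backward in time. Each resulting covariance is then controlled by just two observations.

\begin{lemma}[Squaring Lemma]\label{square}
For every interval $J$, all integers $N\ge1$ and $L\ge0$, and all $x>0$,
\[
\PP\{M_N(J)>4x\}\le\PP\{M_N(J)>x\}^2+\frac1{x^2}\sum_{r\ge L}\gamma_r(J)+\frac Lx\,\EE\max_{i\le n}|c_i|e_J(X_i).
\]
\end{lemma}
\begin{proof}
Write $M=M_N(J)$ and
\[
A_i=\max_{1\le u\le v\le i}V_N(S_{u,v};J),\qquad B_k=\max_{k\le u\le v\le n}V_N(S_{u,v};J),
\]
with $A_0=B_{n+1}=0$. Then $A_n=B_1=M$. By the triangle inequality, $M\le A_{i-1}+B_i$, and both $A_i-A_{i-1}$ and $B_i-B_{i+1}$ lie between $0$ and $|c_i|e_J(X_i)$. Let $\varphi(y)=\min\{(y/x-1)_+,1\}$ and
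\[
\Delta_i=\varphi(A_i)-\varphi(A_{i-1}),\qquad\Delta_k'=\varphi(B_k)-\varphi(B_{k+1}).
\]
These variables are nonnegative, and $\sum_i\Delta_i=\sum_k\Delta_k'=\varphi(M)\le1\{M>x\}$.

Suppose that $M>4x$. If $\Delta_i>0$, then $A_{i-1}<2x$, so $B_i>2x$ and $\sum_{k\ge i}\Delta_k'=1$. As also $\sum_i\Delta_i=1$, we obtain
\[
1\{M>4x\}\le\sum_{i\le k}\Delta_i\Delta_k'.
\]
The terms with $k-i<L$ add up to at most $L\max_k\Delta_k'\le Lx^{-1}\max_k|c_k|e_J(X_k)$.

For the other terms, note that $\Delta_i$ is a function of $X_1,\ldots,X_i$ bounded by $|c_i|e_J(X_i)/x$, while $\Delta_k'$ is a function of $X_k,\ldots,X_n$ bounded by $|c_k|e_J(X_k)/x$. By stationarity,
\[
\EE\Delta_i\Delta_k'\le\EE\Delta_i\,\EE\Delta_k'+x^{-2}|c_ic_k|\gamma_{k-i}(J).
\]
Sum over $k-i\ge L$ and use (\ref{cs}).
\end{proof}

We also need the following partition. For an interval $I$ and an integer $q\ge1$, cut $I$ at the quantiles of orders $1/q,\ldots,(q-1)/q$ of the restriction of $\mu$ to $I$, keeping each cut point as a separate member. This gives a partition $\J(I,q)$ of $I$ into at most $2q$ intervals, each of which is a single point or has $\mu$-measure at most $\mu(I)/q$. If $\mu(I)=0$, no cut is made.

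\begin{lemma}\label{local}
With $C_0=2^{34}$, we have, for every interval $I$, all $N\ge1$ and all $x>0$,
\[
\PP\{M_N(I)>x\}\le C_0N\mu(I)/x^2.
\]
\end{lemma}
\begin{proof}
Keep $n$ and $c_1,\ldots,c_n$ fixed, and let $H$ be the least constant that can replace $C_0$ for all $I$, $N$ and $x$. Since $M_N(I)\le\sum_i|c_i|e_I(X_i)$ and $\mu\ge w^2P$, we have $\EE M_N(I)^2\le4n\mu(I)$. So $H$ is finite.

Fix $I$, $N$ and $x$, and set
\[
K=2^{21},\qquad\theta=\frac x{8N},\qquad\beta=\frac{N\mu(I)}{x^2}.
\]
Let $\J=\J(I,KN)$, and let $\J'$ consist of the members of $\J$ that are not single points. Any subinterval of $I$ is a union of whole members of $\J$ and of at most two subintervals of members of $\J'$. Hence, for disjoint intervals $I_1,\ldots,I_N\subseteq I$ and any $u\le v$,
\[
\sum_{k=1}^N|S_{u,v}(I_k)|\le\sum_{J\in\J}D(J)+\sum_{J\in\J':\,N_J\ge1}M_{N_J}(J),
\]
where $N_J$ counts the partial pieces lying in $J$, so that $\sum_JN_J\le2N$. If $l$ is the power of two with $N_J\le l<2N_J$, then $M_{N_J}(J)\le2\theta N_J+(M_l(J)-\theta l)_+$. Since $4N\theta=x/2$, it follows that
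\begin{equation}\label{split}
M_N(I)\le\frac x2+\Sigma_1+\Sigma_2,
\end{equation}
where
\[
\Sigma_1=\sum_{J\in\J}D(J),\qquad\Sigma_2=\sum_{J\in\J'}\ \sum_{l=1,2,4,\ldots}(M_l(J)-\theta l)_+.
\]
By Lemma \ref{single} and the Cauchy--Schwarz inequality, $\EE\Sigma_1^2\le96KN\mu(I)$. Thus
\begin{equation}\label{s1}
\PP\{\Sigma_1>x/4\}\le2^{11}K\beta.
\end{equation}
Lemma \ref{square} with $L=0$ and the definition of $H$ give, for $y>0$,
\[
\PP\{M_l(J)>y\}\le\frac{2^8H^2l^2\mu(J)^2}{y^4}+\frac{2^4\mu(J)}{y^2}.
\]
Integrating over $y>\theta l$, we get
\[
\EE(M_l(J)-\theta l)_+\le\frac1l\left\{\frac{2^8H^2\mu(J)^2}{3\theta^3}+\frac{2^4\mu(J)}\theta\right\}.
\]
Now $\sum_l1/l=2$, the sum being over powers of two, and $\sum_{J\in\J'}\mu(J)^2\le\mu(I)^2/(KN)$. By Markov's inequality,
\begin{equation}\label{s2}
\PP\{\Sigma_2>x/4\}\le\frac4x\left\{\frac{2^8H^2\mu(I)^2}{KN\theta^3}+\frac{2^5\mu(I)}\theta\right\}=\frac{2^{19}H^2\beta^2}K+2^{10}\beta.
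\end{equation}
Together, (\ref{split}), (\ref{s1}) and (\ref{s2}) yield
\[
\PP\{M_N(I)>x\}\le2^{33}\beta+(H\beta/2)^2.
\]
If $H\beta/2\le1$, the right side is at most $(2^{33}+H/2)\beta$. If $H\beta/2>1$, the left side is trivially at most this quantity. As $I$, $N$ and $x$ were arbitrary, $H\le2^{33}+H/2$. Since $H$ is finite, $H\le2^{34}$.
\end{proof}

The first inequality of Theorem \ref{ineq} follows from Lemmas \ref{control} and \ref{local} with $I=\RR$. The second follows from the first, because $\int_0^\infty\min(1,a^2/x^2)\dd x=2a$. \ \rule{0.5em}{0.5em}

\subsection*{Proof of Theorem \ref{clt}.}

We apply Theorem \ref{transfer} to $\ZZ_n(t)=\int_{(-\infty,t]}w\dd\GG_n$. This is the measure $S$ of Theorem \ref{ineq} with $c_i=n^{-1/2}$. So $\kappa(N)\le C\|w\|_{2,\alpha}\sqrt N$, and (\ref{root}) implies condition (b). We have to check that $\ZZ_n$ itself converges. Its marginals converge by F2 and the Cram\'er--Wold device.

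Let ${\rm osc}_q(z)$ be the largest oscillation of the function $z$ on a member of $\J(\RR,q)$. The oscillation on $J$ is zero if $J$ is a point, and is at most $V_1(z;J)$ otherwise. Whenever $\sum_ic_i^2\le1$, Lemmas \ref{square} and \ref{local} give
\begin{equation}\label{osc}
\PP\{{\rm osc}_q(S)>4x\}\le\frac{C_0^2\mu(\RR)^2}{qx^4}+\frac{2q}{x^2}\sum_{r\ge L}\gamma_r(\RR)+\frac{2qL}x\,\EE\max_{i\le n}|c_i|e_\RR(X_i).
\end{equation}
Since the $e_\RR(X_i)$ are identically distributed and square integrable, $n^{-1/2}\EE\max_{i\le n}e_\RR(X_i)\to0$. Letting $n\to\infty$ and then $L\to\infty$, we find
\begin{equation}\label{osc2}
\limsup_{n\to\infty}\PP\{{\rm osc}_q(\ZZ_n)>4x\}\le\frac{C_0^2\mu(\RR)^2}{qx^4}.
\end{equation}
The right side tends to zero as $q\to\infty$. By VW, Theorems 1.5.4 and 1.5.6, $\ZZ_n$ converges weakly to a tight centered Gaussian process $\ZZ$.

The paths of $\ZZ$ are uniformly continuous for its standard deviation semimetric (VW, Example 1.5.10). For $s<t$, F2 gives
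\[
\EE(\ZZ(t)-\ZZ(s))^2\le8\sum_{k\ge0}\int_0^{\min\{\alpha_k,\,F(t)-F(s)\}}Q_w^2(u)\dd u,
\]
and this tends to zero with $F(t)-F(s)$ by dominated convergence. Hence Theorem \ref{transfer} applies with $F_0=F$. The mean and covariance of the limit are identified by F2. \ \rule{0.5em}{0.5em}

\subsection*{Proof of Theorem \ref{sharp}.}

Sufficiency follows from Theorem \ref{transfer}(a) in part 1 and from Corollary \ref{phi} in part 2. For necessity in part 1 we need bounded sequences with small mixing coefficients and a large asymptotic variance. As in the examples of Doukhan, Massart and Rio (1994), these come from rare long runs of one sign.

\begin{lemma}\label{runs}
Let $\sum_ka_k=\infty$, $0<\eta\le1/4$ and $\sigma>0$. There is a stationary, finitely dependent sequence $\{Y_i\}$ with values in $[-1,1]$, equal in law to $\{-Y_i\}$, whose mixing coefficients are at most $\eta a_k$ for $k\ge1$. Moreover, $n^{-1/2}\sum_{i=1}^nY_i$ has variance at most $\sigma^2$ and converges in distribution to $N(0,\sigma^2)$.
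\end{lemma}
\begin{proof}
We may replace $a_k$ by $\min(a_k,1/k)$. The series still diverges: either $a_k<1/k$ for all large $k$, or there are infinitely many $m$ with $a_m\ge1/m$, and for each of these the terms with $m/2<k\le m$ add up to at least $1/2$. So assume that $a_1\le1$ and $a_k\downarrow0$.

Fix an integer $d_0$. Let $\tau_i$ be i.i.d.\ with $\PP\{\tau_i=d\}=\eta(a_d-a_{d+1})/d$ for $1\le d\le d_0$, and $\tau_i=0$ otherwise. Let $\eps_i$ be independent random signs, independent of the $\tau_i$. Say that $i$ {\em covers} $k$ if $i\le k<i+\tau_i$. Put $Y_k'=\eps_i$, where $i$ is the largest index covering $k$, and $Y_k'=0$ if there is none. This sequence is stationary, symmetric and $d_0$-dependent.

For $k\ge0$, the expected number of indices covering both $0$ and $k$ is
\[
\sum_{i\le0}\PP\{\tau_i>k-i\}=\EE(\tau_0-k)_+\le\eta a_{k+1}.
\]
In particular $\EE\tau_0\le1/4$. If $k\ge1$ and no such index exists, then $\{Y_j'\}_{j\ge k}$ agrees with the sequence built from the indices $i\ge1$ alone. The latter is independent of $\{Y_j'\}_{j\le0}$, so the $k$th mixing coefficient is at most $\eta a_k$.

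Next, $\EE Y_0'Y_k'$ is the probability that one index supplies the sign at both $0$ and $k$. Therefore
\[
\EE Y_0'Y_k'=\sum_{i\le0}\PP\{\tau_i>k-i\}\,\PP\{\mbox{no $j>i$ covers $0$ or $k$}\}\ge\tfrac12\EE(\tau_0-k)_+.
\]
The asymptotic variance $s^2$ of $\{Y_i'\}$ is thus at least
\[
\frac14\EE\tau_0^2=\frac\eta4\sum_{d\le d_0}d(a_d-a_{d+1}),
\]
which tends to infinity with $d_0$. Choose $d_0$ with $s\ge\sigma$ and set $Y_i=(\sigma/s)Y_i'$. The variance bound holds because all covariances are nonnegative, and the limit law follows from F2.
\end{proof}

\noindent{\em Necessity in part 1.}
After scaling, assume that $\G$ is bounded by $1$ and that $\sup_{g\in\G}\|g\|_{TV}=\infty$. For each $l\ge1$, choose $g_l\in\G$ and points $x_0<\cdots<x_{N_l}$ with $\sum_k|g_l(x_k)-g_l(x_{k-1})|\ge4^l$. Label the two points $x_{k-1},x_k$ as $x_k^+,x_k^-$ so that $g_l(x_k^+)\ge g_l(x_k^-)$, and put
\[
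P_l=\frac1{2N_l}\sum_{k=1}^{N_l}(\delta_{x_k^+}+\delta_{x_k^-}),\qquad
\nu_l=\frac1{2N_l}\sum_{k=1}^{N_l}(\delta_{x_k^+}-\delta_{x_k^-}).
\]
Then $P_l+y\nu_l$ is a probability measure for $|y|\le1$, and
\begin{equation}\label{nu}
\sup_t|\nu_l(t)|\le\frac1{2N_l},\qquad\int g_l\dd\nu_l\ge\frac{4^l}{2N_l}.
\end{equation}
Take independent sequences $Y^{(l)}$ from Lemma \ref{runs} with $\eta=2^{-l-1}$ and $\sigma=2N_l$. Write $\mathcal Y$ for the $\sigma$-field they generate, and $\bar Y_n^{(l)}=n^{-1/2}\sum_{i=1}^nY_i^{(l)}$. Let $L_i$ and $U_i$ be mutually independent variables, independent of $\mathcal Y$, with $\PP\{L_i=l\}=2^{-l}$ and $U_i$ uniform on $(0,1)$. On $\{L_i=l\}$, let $X_i$ be the $U_i$-quantile of $P_l+Y_i^{(l)}\nu_l$. The sequence $\{X_i\}$ is stationary with law $P=\sum_l2^{-l}P_l$, and $\alpha_k\le a_k$ by F3.

We show first that $\GG_n$ converges. We have $\GG_n=\sum_l\GG_n^{(l)}$, where
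\[
\GG_n^{(l)}(t)=\frac1{\sqrt n}\sum_{i=1}^n\left\{1\{L_i=l,\,X_i\le t\}-2^{-l}P_l(t)\right\}.
\]
The conditional mean of $\GG_n^{(l)}$ given $\mathcal Y$ is $2^{-l}\bar Y_n^{(l)}\nu_l$. By (\ref{nu}), its supremum norm has expectation at most $2^{-l}$. Given $\mathcal Y$, the summands are independent. By symmetrization (VW, Lemma 2.3.6), the conditionally centered part has expected norm at most
\[
\frac2{\sqrt n}\,\EE\sup_t\Big|\sum_{i=1}^n\eps_i1\{L_i=l,\,X_i\le t\}\Big|\le4\cdot2^{-l/2},
\]
where the $\eps_i$ are new independent signs. For the last inequality, order the $X_i$ with $L_i=l$ and apply Doob's inequality to the resulting random walk. Thus
\begin{equation}\label{layers}
\sup_n\EE\|\GG_n^{(l)}\|_\infty\le5\cdot2^{-l/2}.
\end{equation}
The process $\GG_n^{(l)}$ lies in the finite-dimensional span of the functions $1_{[x,\infty)}$, with $x$ an atom of $P_l$. Any finitely many of these processes are jointly a normalized sum of a bounded, stationary, finitely dependent sequence. By F2 they converge jointly to Gaussian processes $\ZZ^{(l)}$, which inherit the bound (\ref{layers}). Hence $\ZZ=\sum_l\ZZ^{(l)}$ converges uniformly almost surely, it is tight and Gaussian, and $\GG_n$ converges weakly to $\ZZ$. If $P\{x\}>0$, then $1_{[x,\infty)}$ is uniformly continuous for $|F(s)-F(t)|$. The same is therefore true of the paths of $\ZZ$.

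On the other hand,
\[
\int g_l\dd\GG_n=\sum_{j\ge1}2^{-j}\bar Y_n^{(j)}\int g_l\dd\nu_j+\rho_{n,l},
\]
where the series is the conditional mean given $\mathcal Y$, and $\EE\rho_{n,l}^2\le1$. The terms of the series are independent and symmetric. By (\ref{nu}), the term $j=l$ is asymptotically normal with standard deviation at least $2^l$. With probability at least $1/2$, given this term, the sum of the others is zero or has the same sign. So, for $l\ge5$,
\[
\liminf_{n\to\infty}\PP\Big\{\Big|\int g_l\dd\GG_n\Big|>2^{l-2}\Big\}\ge\frac12\PP\{|N(0,1)|>1/2\}-4^{2-l}\ge\frac14.
\]
As $l$ is arbitrarily large, (\ref{proc}) cannot converge weakly in $\ell^\infty(\G)$.\\

\noindent{\em Necessity in part 2.}
Let the $X_i$ be independent and uniform on $[0,1]$. If $BV_{\Phi,T}$ is admissible, the limit $\bar\ZZ$ of (\ref{proc}) is a tight Gaussian element. So $\EE\|\bar\ZZ\|_\infty<\infty$ by Fernique's theorem.

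The function $\omega=\Phi^{-1}$ is concave. If $f$ vanishes outside $(0,1)$ and $|f(s)-f(t)|\le\omega(|s-t|)$ on $[0,1]$, then $v_\Phi(f)\le1$. Consequently $\lambda f\in BV_{\Phi,T}$ for $\lambda=\min\{1,T,T/\omega(1)\}$.

Let $s_j$ be the slope of the chord of $\omega$ over $[2^{-j-1},2^{-j}]$, put $s_{-1}=0$, and set $d_j=s_j-s_{j-1}\ge0$. The linear interpolant of $\omega$ at the points $2^{-j}$ is $\sum_{j\ge0}d_j\min(t,2^{-j})$. By concavity,
\begin{equation}\label{chord}
\frac{\omega(t)}2\le\sum_{j\ge0}d_j\min(t,2^{-j})\le\omega(t),\qquad0\le t\le1.
\end{equation}
For $1\le k\le2^j$, let $f_{jk}(t)$ be the distance from $t$ to the complement of $((k-1)2^{-j},k2^{-j})$. For any signs, $\sum_k\pm f_{jk}$ is $1$-Lipschitz and oscillates by at most $2^{-j}$. By (\ref{chord}), every finite sum $\lambda\sum_jd_j\sum_k\pm f_{jk}$ belongs to $BV_{\Phi,T}$.

The variables $\int f_{jk}\dd\GG_n$ converge jointly to centered normal variables $\zeta_{jk}$, with variances $2^{-3j}/12-2^{-4j}/16\ge2^{-3j}/48$. Maximizing over the signs, we get
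\[
\EE\|\bar\ZZ\|_\infty\ge\lambda\sum_{j\ge0}d_j\sum_k\EE|\zeta_{jk}|\ge\frac\lambda9\sum_{j\ge0}d_j2^{-j/2}.
\]
The last series is therefore finite. By Fubini's theorem and (\ref{chord}),
\[
2\int_0^{\omega(1)}\left(\Phi(x)^{-1/2}-1\right)\dd x=\int_0^1\frac{\omega(t)}{t^{3/2}}\dd t\le8\sum_{j\ge0}d_j2^{-j/2}<\infty.
\]
This proves (\ref{test}). \ \rule{0.5em}{0.5em}

\subsection*{Proof of Theorem \ref{boot}.}

Apply Theorem \ref{ineq} with $w=1$, conditionally on the indices. By Jensen's inequality, $\EE V_N(\GG_n^*)\le C'\sqrt N$ with $C'$ independent of $n$ and $N$. Let $\ZZ$ be the limit of $\GG_n$, and let $\Lambda_j$, $R_j$, $r_j$ and $\bar\ZZ$ be as in the proof of Theorem \ref{transfer}(b) for $\ZZ_n=\GG_n$. With $\bar\ZZ_n^*(g)=\int g\dd\GG_n^*$, the argument for (\ref{bl}) gives
\[
d_{BL}(\bar\ZZ_n^*,\bar\ZZ)\le\EE^*R_j(\GG_n^*)+(1+\|\Lambda_j\|)\,d_{BL}(\GG_n^*,\ZZ)+2r_j.
\]
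The first term has mean at most $12C'\int_0^{2^{-j}}\sqrt{N_\G(\eps)}\dd\eps$. The second tends to zero in outer probability for fixed $j$. Let $n\to\infty$ and then $j\to\infty$. \ \rule{0.5em}{0.5em}

\subsection*{Proof of Corollary \ref{block}.}

Write $b=b_n$, $k=\lfloor n/b\rfloor$ and $m=kb$. Each $W_{n,i}$ is binomial with parameters $k$ and $b/n$, and has mean $m/n\le1$. Hence $\sum_i\EE c_{n,i}^2\le1$ and $\sum_i\EE c_{n,i}^4\le4n/m^2\to0$. In particular $\EE\max_i|c_{n,i}|\to0$. It remains to show that $\GG_n^*$ converges weakly in probability to the limit $\ZZ$ of $\GG_n$.

Let $A\ge1$. On the event $\sum_ic_{n,i}^2\le A^2$, apply (\ref{osc}) with $w=1$ to the coefficients $c_{n,i}/A$, conditionally on the indices. This gives
\[
\limsup_{n\to\infty}\PP\{{\rm osc}_q(\GG_n^*)>4Ax\}\le\frac1{A^2}+\frac{C_0^2\mu(\RR)^2}{qx^4}.
\]
By (\ref{osc2}), the same bound holds for $\ZZ$. Given $\eps>0$, choose $A$ large, then $x=\eps/(4A)$, and then $q$ so large that the bound is below $\eps$. Replace both processes, on each member of $\J(\RR,q)$, by their value at one fixed point of that member. This changes $d_{BL}(\GG_n^*,\ZZ)$ by at most a random variable whose mean is asymptotically at most $6\eps$. So it suffices to treat the finite-dimensional distributions.

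Let $f$ be a vector of finitely many functions $1_{(-\infty,t]}-F(t)$, and let $N(0,\Sigma)$ be the limit law of $\int f\dd\GG_n$. Put $B_s=b^{-1/2}\sum_{i=s}^{s+b-1}f(X_i)$ for $1\le s\le n$, with indices modulo $n$, and let $\pi_n$ be the empirical law of $B_1,\ldots,B_n$. Given the data, $\int f\dd\GG_n^*$ is the centered sum of $k$ independent draws from $\pi_n$, divided by $\sqrt k$.

By F2, $B_1$ converges to $N(0,\Sigma)$ in distribution and in second moment, so the variables $|B_1|^2$ are uniformly integrable. Fewer than $b=o(n)$ blocks wrap around, and their second moments are bounded, so they are negligible. For bounded continuous $h$, F1 shows that the average of $h(B_s)$ over the other blocks has variance $O((b+\sum_r\alpha_r)/n)$. Hence $\int h\dd\pi_n\to\EE h(N(0,\Sigma))$ in probability. By uniform integrability this also holds for $h(y)=|y|^2$.

Thus $\pi_n\to N(0,\Sigma)$ in probability for the quadratic Wasserstein distance. This distance is not increased by centering or by forming normalized sums of independent copies (Bickel and Freedman 1981, Section 8). The conditional law of $\int f\dd\GG_n^*$ therefore converges in probability to $N(0,\Sigma)$. \ \rule{0.5em}{0.5em}

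\appendix
\section{Appendix}

Both estimates below are classical. The first is integration by parts, in a form that needs no continuity of $g$. The second is the device of Garsia that underlies the maximal inequality in Rio (2017, Theorem 3.1).\\

\noindent{\bf Lemma A.}
{\em If $z\in\M$ and $g\in BV_T$, then $|\int g\dd z|\le2T\sup_t|z(t)|$.}\\

\begin{proof}
By the Jordan decomposition, $g=g(\infty)+u_1-u_2$, where $u_1,u_2\ge0$ are nonincreasing and $\sup u_1+\sup u_2=\|g\|_{TV}$. We have $u_i=\int_0^{\sup u_i}1\{u_i>y\}\dd y$. Each set $\{u_i>y\}$ is empty, a left half-line or the whole line, and the $z$-measure of any such set is at most $\sup_t|z(t)|$ in absolute value. Fubini's theorem gives $|\int g\dd z|\le(|g(\infty)|+\|g\|_{TV})\sup_t|z(t)|$.
\end{proof}

\noindent{\bf Lemma B.}
{\em For real numbers $s_0=0,s_1,\ldots,s_n$ and $s_k^*=\max_{0\le i\le k}s_i$,
\[
(s_n^*)^2\le4s_n^2-4\sum_{1\le i<k\le n}(s_i^*-s_{i-1}^*)(s_k-s_{k-1}).
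\]}

\begin{proof}
If $s_k^*>s_{k-1}^*$, then $s_k^*=s_k$. Hence $(s_k^*)^2-(s_{k-1}^*)^2\le2s_k(s_k^*-s_{k-1}^*)$ for all $k$. Summation by parts gives
\[
(s_n^*)^2\le2s_ns_n^*-2\sum_{k=1}^ns_{k-1}^*(s_k-s_{k-1}).
\]
Now use $2s_ns_n^*\le2s_n^2+(s_n^*)^2/2$, and write $s_{k-1}^*$ as the sum of its increments.
\end{proof}

\subsection*{References}
{\small
\begin{description}
\item Andrews, D.W.K. and Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. {\em Internat. Statist. Rev.} 62, 119--132.
\item Ben Hariz, S. (2005). Uniform CLT for empirical process. {\em Stochastic Process. Appl.} 115, 339--358.
\item Beutner, E. and Z\"ahle, H. (2023). Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process. {\em Bernoulli} 29, 205--228.
\item Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. {\em Ann. Statist.} 9, 1196--1217.
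\item Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\em Probab. Surv.} 2, 107--144.
\item Chanturiya, Z.A. (1974). The modulus of variation of a function and its application in the theory of Fourier series. {\em Dokl. Akad. Nauk SSSR} 214, 63--66.
\item Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\item Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 393--427.
\item Dudley, R.M. (1992). Fr\'echet differentiability, $p$-variation and uniform Donsker classes. {\em Ann. Probab.} 20, 1968--1982.
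\item Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. {\em Studia Math.} 52, 159--186.
\item Pisier, G. and Xu, Q. (1988). The strong $p$-variation of martingales and orthogonal series. {\em Probab. Theory Related Fields} 77, 497--514.
\item Politis, D.N. and Romano, J.P. (1992). A circular block-resampling procedure for stationary data. In {\em Exploring the Limits of Bootstrap}, 263--270. Wiley.
\item Radulovi\'c, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. {\em Statist. Probab. Lett.} 28, 65--72.
\item Radulovi\'c, D. and Wegkamp, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.
\item Rio, E. (1998). Processus empiriques absolument r\'eguliers et entropie universelle. {\em Probab. Theory Related Fields} 111, 585--608.
\item Rio, E. (2017). {\em Asymptotic Theory of Weakly Dependent Random Processes}. Springer. (French edition, 2000.)
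\item Scholze, F.A. and Steland, A. (2024). On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.
\item Van der Vaart, A.W. and Wellner, J.A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.
\item Young, L.C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. {\em Acta Math.} 67, 251--282.
\end{description}}

\end{document}
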